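# The exact resolution of grouping pursuit in high-dimensional regression

Claude

*Autonomous unpublished manuscript*

## Summary

Grouping pursuit asks which coefficients of a linear model are equal. Its difficulty is governed by the smallest gap between unequal coefficients. For nonorthogonal designs with unknown group values, the critical gap has been known at best up to unspecified constants. This article determines it for independent Gaussian predictors, with at most $K$ groups of arbitrary sizes and no sparsity. The squared critical gap is the larger of $8\sigma^2\log(p\vee K^2)/n$ and, when $p>n$, $12\sigma^2K^{2p/(n-K)}/\{p(K^2-1)\}$. Under $K\log p=o(n)$, this formula is exact to first order if $K$ is bounded, if $p\le n$, or if $p/n\to\infty$. It is correct up to an absolute constant otherwise. A polynomial-time method attains it over a range that, for bounded $K$, extends past $p=n$. For fixed designs, we obtain a finite-sample bound on the probability of missing the oracle least squares estimate, optimal up to an absolute factor. It replaces the bound of Shen and Huang (2010), which we show no estimator can satisfy under the hypotheses stated there.

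**Keywords:** Exact recovery; homogeneity; minimax threshold; oracle estimator; underdetermined regression.

## 1 Introduction

A regression with many predictors can be simple without being sparse. When the coefficients take only a few values, predictors sharing a value can be summed, and the fit needs one parameter per group. The full gain requires identifying the groups. The question studied here is how far apart the values must be for this to be possible.

Consider the model
$$Y=X\beta^0+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1}$$
where the $n\times p$ matrix $X$ is independent of $\varepsilon$. The vector $\beta^0$ has $K^0\le K$ distinct values, any two at least $\gamma$ apart. Its level sets form the true grouping $\mathcal G^0$. The least squares estimate given $\mathcal G^0$ is denoted by $\hat\beta^{(ols)}$.

Theorem 3 of Shen and Huang (2010) bounds the probability that their difference convex estimator differs from $\hat\beta^{(ols)}$. When $X^TX=nI$, their conditions require $\gamma^2>\frac92(2K^*+1)^2\sigma^2\log p/n$, where $K^*>K^0$. They also assert consistency for $p$ nearly exponential in $n$. Zhu, Shen and Pan (2013) extend the framework to graphs. Ke, Fan and Wu (2015) start from a preliminary ranking and need gaps of order $\max_k(|G_k|\log p/n)^{1/2}$, where $G_k$ are the true groups. Wang et al. (2024) prove that a mixed integer program is consistent under a sensitivity condition that is necessary up to a constant. For categorical predictors, Stokell, Shah and Tibshirani (2021) and Behdin et al. (2026) obtain rates that are optimal in the one-factor case.

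Sharp constants are known in two neighboring problems. An orthogonal design reduces (1) to Gaussian clustering, where the threshold $8\log p$ is known for two clusters or a few equal ones; see Ndaoud (2022) and Chen and Yang (2021). For a square Gaussian design with two *known* values, Papailiopoulos (2026) reaches the same threshold in polynomial time. Thresholds of channel capacity type occur in coin weighing (Erdős and Rényi, 1963) and sparse binary regression (Reeves, Xu and Zadik, 2019), again with known values.

On the statistical side, Theorem 1 gives a bound for any fixed design. For $X^TX=nI$ and $K^0\le\sqrt p$, it lowers the constant $\frac92(2K^*+1)^2$ to the optimal value $8$. Theorem 2, the main result, gives the critical gap for Gaussian designs. It exhibits a second regime, beginning near $p=n\log\log n/(2\log K)$ for fixed $K$, in which the gap grows exponentially in $p/n$.

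On the computational side, Theorem 3 attains the critical gap in polynomial time when $p\{1-3/(\pi K^2)\}/n$ stays below one. To first order, this extends the result of Papailiopoulos (2026) to unknown values, an unknown number of groups, and some designs with $p>n$.

Section 2 presents the estimators and Section 3 lists their inputs. Section 4 states the theory. Section 5 gives three analytic examples, and Section 6 discusses what remains open. All proofs are in Section 7.

## 2 Grouping pursuit

An *ordered grouping* $\mathcal H=(H_1,\dots,H_k)$ is an ordered partition of $\{1,\dots,p\}$. Its label vector has $h(j)=l$ for $j\in H_l$. Let $S(\mathcal H)$ be the space of vectors constant on each group, and $Q_{\mathcal H}$ the orthogonal projection onto it. Let $\Theta_\gamma(\mathcal H)$ be the polyhedron of vectors in $S(\mathcal H)$ whose value rises by at least $\gamma$ from each group to the next.

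Write $\mathcal C_K$ for the ordered groupings with at most $K$ groups, so that $|\mathcal C_K|\le K^p$. Put $\Theta(K,\gamma)=\bigcup_{\mathcal H\in\mathcal C_K}\Theta_\gamma(\mathcal H)$. We order $\mathcal G^0=(G_1,\dots,G_{K^0})$ by value. An estimate counts as correct if it equals $\mathcal G^0$ as an unordered partition.

### 2.1 Distances between groupings

Define
$$D(\mathcal H)=\min\{\|v-u\|^2:u\in\Theta_1(\mathcal G^0),\ v\in\Theta_1(\mathcal H)\},$$
$$N(d)=\#\{\mathcal H:D(\mathcal H)\le d\},\qquad \theta(t)=K^0e^{-t/2}+pe^{-t}.$$
The next lemma ranges over all ordered groupings, with any number of groups.

**Lemma 1.** *There is an absolute constant $C_0$ such that:*

*(i) $D(\mathcal H)\ge1/2$ for $\mathcal H\ne\mathcal G^0$.*

*(ii) If $\theta(t)\le1/C_0$, then $\sum_{\mathcal H\ne\mathcal G^0}e^{-tD(\mathcal H)}\le C_0\theta(t)$.*

*(iii) $\log N(d)\le15d\log(ep/d)$ for $0<d\le p$, and $N(d)\le(C_0d/p)^{p/2}$ for $d\ge p$.*

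The term $pe^{-t}$ comes from moving one index out of a large group. The term $K^0e^{-t/2}$ comes from splitting a pair or merging two singletons.

### 2.2 Pairwise comparison of groupings

For each pair $\{\mathcal G,\mathcal H\}$, fix closest points $a\in X\Theta_\gamma(\mathcal G)$ and $b\in X\Theta_\gamma(\mathcal H)$. Say that $\mathcal G$ *beats* $\mathcal H$ if $\|Y-a\|<\|Y-b\|$. This is the classical test between convex sets; see Goldenshluger, Juditsky and Nemirovski (2015). Estimation through pairwise tests follows Le Cam and Birgé; see Birgé (2006).

Let $V=p(K^2-1)/12$, and let $\varphi_{\mathcal H}=h-\bar h\mathbf 1$ be the centered label vector. Fix a tolerance $\eta>0$.

**Algorithm 1: Selection from a candidate list $\mathcal C$.**

**Step 1** (Fit). Keep the *admissible* candidates, those with $\operatorname{dist}(Y,X\Theta_\gamma(\mathcal H))\le(1+\eta)\sigma\sqrt n$.

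**Step 2** (Chance fits). Say that $\mathcal H$ *overrules* $\mathcal G$ if
$$\|\varphi_{\mathcal G}\|\ge(1-\eta)\sqrt V\quad\text{and}\quad\|Q_{\mathcal H}\varphi_{\mathcal G}\|\le\eta\sqrt V.$$
Simultaneously delete all candidates overruled by an admissible candidate.

**Step 3** (Comparison). Let $\hat{\mathcal G}$ be the remaining candidate that beats all other remaining candidates. If there is none, return a single group.

**Step 4** (Refit). Let $\hat\beta$ be the least squares estimate given $\hat{\mathcal G}$.

Step 2 is needed only for the exact constant when $p\gg n$. Most groupings resemble uniformly random labelings, and some of these may fit by chance. Step 2 removes such a grouping whenever an unrelated grouping also fits.

### 2.3 Polynomial-time algorithms

Algorithm 1 enumerates groupings. The next two algorithms do not.

**Algorithm 2: Grouping a vector $z\in\mathbb R^p$.** Set $M=\lceil8/\eta^2\rceil$.

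**Step 1** (Large groups). Find a closed interval of length $2\eta\gamma$ containing the most unassigned $z_j$. If it contains fewer than $M$, go to Step 2. Otherwise form a group from all unassigned $z_j$ within $\gamma/2$ of its midpoint, and repeat.

**Step 2** (Small groups). Sort the remaining $z_j$ and cut at each gap exceeding $\gamma/2$.

**Algorithm 3: Main polynomial-time algorithm.** Form $F\ge3$ disjoint folds $(X_f,Y_f)$ of size $n_0=\lfloor n/F\rfloor$, indexed cyclically. Put
$$\bar\sigma^2=\frac{n\gamma^2}{8\log p},\qquad U_f(b)=b+\frac{X_f^T(Y_f-X_fb)}{n_0}.$$

**Step 1** (Convex start). For each $f$, let $b_f$ minimize $J(\beta)=\sum_{j<j'}|\beta_j-\beta_{j'}|$, subject to a residual norm of at most $\bar\sigma\sqrt n$ on the folds other than $f$ and $f+1$. Set $b_f=0$ if this is infeasible.

**Step 2** (Smoothing). With $z'=U_{f+1}(b_f)$, let $\tilde b_{f,j}$ be the mean of the entries of $z'$ within $\gamma/4$ of $z'_j$.

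**Step 3** (Grouping). Apply Algorithm 2 to $z=F^{-1}\sum_fU_f(\tilde b_f)$, and refit by least squares on all the data.

The cost is $F$ second-order cone programs, $O\{F(np+p^2)\}$ further operations, and one least squares fit. The correction $U_f$ on fresh data is used for variable selection by Ndaoud and Tsybakov (2020). Rotating the folds is cross-fitting, as in Chernozhukov et al. (2018).

## 3 Tuning parameters and $\sigma^2$

All the algorithms take $\gamma$, a lower bound on the true minimum gap. It plays the role of the threshold $\lambda_2$ in Shen and Huang (2010). Step 1 of Algorithm 1 also uses $\sigma$. Algorithm 3 uses neither $\sigma$ nor the number of groups. The lower bounds below hold even when $\gamma$, $\sigma$ and $K$ are known.

From now on, $\nu\in(0,1)$ is a fixed margin and $\eta=\nu/20$.

## 4 Theory

We begin with a fixed design. For a list $\mathcal C$ containing $\mathcal G^0$, let
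$$c=\min\left\{\frac{\|Xv\|^2}{n\|v\|^2}:0\ne v\in S(\mathcal G^0)+S(\mathcal H),\ \mathcal H\in\mathcal C\right\},\qquad t=\frac{nc\gamma^2}{8\sigma^2}.$$
For $\mathcal C=\mathcal C_K$ these subspaces have dimension below $2K$, so $c$ can be positive when $p>n$. Let $\Phi$ be the standard normal distribution function.

**Theorem 1 (Error bounds for a fixed design).** *Apply Steps 3–4 of Algorithm 1 to $\mathcal C$. There is an absolute constant $C$ such that, for all $n$ and $p$,*
$$P(\hat\beta\ne\hat\beta^{(ols)})\le P(\hat{\mathcal G}\ne\mathcal G^0)\le C\left\{K^0e^{-nc\gamma^2/(16\sigma^2)}+pe^{-nc\gamma^2/(8\sigma^2)}\right\}.\tag{2}$$
*When the right side is at most one, it can be replaced by $C\{K^0\Phi(-\sqrt t)+p\Phi(-\sqrt{2t})\}$.*

*Conversely, if $X^TX=ncI$ and $3\le K\le p$, every estimator satisfies*
$$\sup_{\beta^0\in\Theta(K,\gamma)}P(\hat{\mathcal G}\ne\mathcal G^0)\ge\tfrac1{16}\min\left\{1,\ K\Phi(-\sqrt t)+p\Phi(-\sqrt{2t})\right\}.\tag{3}$$

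Theorem 1 places no restriction on $K^0$ or on the group sizes. Its eigenvalue $c$ is normalized by $\|v\|^2$, whereas Shen and Huang normalize by the sum of squared group values. Their design condition is therefore weaker in this respect. Example 1 shows that it is too weak to support their conclusion.

Now let the rows of $X$ be independent $N(0,I_p)$ vectors, and assume that
$$n,p\to\infty,\qquad 2\le K\le p,\qquad K\log p=o(n).\tag{4}$$
Define $\gamma_*=\max(\gamma_1,\gamma_2)$, where
$$\gamma_1^2=\frac{8\sigma^2\log(p\vee K^2)}{n},\qquad \gamma_2^2=\frac{12\sigma^2K^{2p/(n-K)}}{p(K^2-1)}\,I(p>n).\tag{5}$$
Call an estimator *consistent* if $P(\hat{\mathcal G}\ne\mathcal G^0)\to0$ uniformly over $\Theta(K,\gamma)$.

**Theorem 2 (Resolution limit).** *Assume (4), and take $\mathcal C=\mathcal C_K$.*

*(a) If $\gamma\le(1-\nu)\gamma_*$, the worst-case error probability of every estimator tends to one.*

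*(b) There is a constant $C_\nu$ such that Algorithm 1 without Step 2 is consistent when $\gamma\ge\max\{(1+\nu)\gamma_1,C_\nu\gamma_2\}$. This also holds for $N(0,\Sigma)$ rows with any unknown $\Sigma\succeq I$.*

*(c) If $p/n\to\infty$ and $\gamma\ge(1+\nu)\gamma_*$, Algorithm 1 is consistent.*

If $p\le n$, or if $K$ and $p/n$ are both bounded, then $\gamma_2=o(\gamma_1)$, so (b) matches (a). Passing to subsequences shows that **$\gamma_*$ is the exact threshold whenever $K$ is bounded, or $p\le n$, or $p/n\to\infty$**. For bounded $K$, this covers the whole range $\log p=o(n)$.

Two consequences of (5) are worth recording for fixed $K$. First, the resolution of an orthogonal design persists until $p\sim n\log\log n/(2\log K)$. Second, at a fixed ratio $\gamma/\sigma$, consistency is possible up to $p\sim n\log n/(2\log K)$ and impossible beyond.

**Theorem 3 (Polynomial-time attainment).** *Assume (4), $\gamma\ge(1+\nu)\gamma_1$, and*
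$$\limsup\frac pn\left(1-\frac3{\pi K^2}\right)<1-\frac2F\tag{6}$$
*for a fixed $F$. Then Algorithm 3 is consistent.*

For large enough $F$, condition (6) covers $\limsup p/n<1$ with growing $K$. For bounded $K$ it covers $p=n$ and somewhat more; when $K=2$ it allows $p\le1.31n$. By Theorem 2(a), the constant in Theorem 3 cannot be improved.

**Corollary 1 (Prediction).** *In Theorems 2(b), 2(c) and 3, $\hat\beta=\hat\beta^{(ols)}$ with probability tending to one, and $\|X(\hat\beta-\beta^0)\|^2/n=O_P(\sigma^2K^0/n)$.*

## 5 Examples

We first recall the earlier theorem. Let $Z_{\mathcal G}$ have the group sums of the columns of $X$ as its columns. Let $c_{\min}(\mathcal G)$ be the least eigenvalue of $Z_{\mathcal G}^TZ_{\mathcal G}/n$. Shen and Huang (2010) assume
$$K^0<K^*\le\min(\sqrt n,p),\qquad(2K^*+1)\lambda_1/\lambda_2<\min_{|\mathcal G|\le(K^*)^2}c_{\min}(\mathcal G).\tag{7}$$
With $\gamma$ equal to the minimum gap, their error bound is
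$$\binom{K^0}{2}\Phi\left(-\frac{\sqrt{nc_{\min}(\mathcal G^0)}\,(\gamma-3\lambda_2/2)}{2\sigma}\right)+p\,\Phi\left(-\frac{n\lambda_1}{\sigma\max_j\|X_{\cdot j}\|}\right).\tag{8}$$

**Example 1 (The design condition must change).**

**Proposition 1.** *There are designs, tuning parameters and families of two-valued vectors for which (7) holds and (8) tends to zero uniformly, while the worst-case error probability of every estimator tends to one.*

The construction borrows the notion of a stopping set from coding theory (Di et al., 2002).

**Example 2 (The estimator must change).** Take $X^TX=nI$, $p=n-1$, $\sigma=1$, and a nonconstant $\beta^0\in\{0,1\}^p$. With $K^*=3$, $\lambda_1=n^{-1/3}$ and $\lambda_2=1/3$, condition (7) holds for large $n$ and (8) tends to zero.

The first difference convex step minimizes $\frac12\|z-\beta\|^2+\lambda_1J(\beta)$, where $z=X^TY/n$. With probability tending to one, the range of $z$ is below $p\lambda_1$. The subgradients $(z_j-z_{j'})/(p\lambda_1)$ then show that the minimizer is $\bar z\mathbf 1$. The concave correction vanishes there, so the iteration stops with one group.

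**Example 3 (Nearly exponentially many predictors).** Let $\mathcal C$ consist of groupings with at most $s\ge1$ indices outside one group, and suppose $\mathcal G^0\in\mathcal C$. The vectors defining $c$ lie in the span of $\mathbf 1$ and $2s$ coordinate vectors. For a standard Gaussian design with $s\log p=o(n)$, the usual singular value bound and a union bound give $c\to1$ in probability. Theorem 1 then gives consistency at $(1+\nu)\gamma_1$. Theorem 2(a) shows that some such extra structure is needed when $p$ is this large.

## 6 Discussion

Two effects limit grouping pursuit in regression. Local confusions among one or two indices produce $\gamma_1$. The limited information that $n-K$ residual degrees of freedom carry about $K^p$ labelings produces $\gamma_2$.

Several questions remain. When $K\to\infty$ with $1<p/n=O(1)$ and $\gamma_2$ is not negligible, we determine the threshold only up to a constant. Algorithm 1 takes exponential time, and no computational claim is made outside (6). The constant in (2) is large, and data-driven choice of $\gamma$ is not treated.

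## 7 Technical proofs

Throughout, $\rho=\gamma^2/\sigma^2$, $\ell=\log(p\vee K^2)$ and $m=n-K$. "With high probability" means with probability tending to one. The asymptotic upper bounds are proved along an arbitrary sequence of true parameters, which gives uniformity.

### Proof of Lemma 1

Let $u,v$ attain $D=D(\mathcal H)$, and put $w=v-u$. If $\mathcal H\ne\mathcal G^0$, then for some pair the differences $u_j-u_{j'}$ and $v_j-v_{j'}$ have different signs in $\{-,0,+\}$. Each is zero or has modulus at least one. Thus $|w_j-w_{j'}|\ge1$, which proves (i).

*A code for $\mathcal H$.* Let $p_k=|G_k|$, and choose $j_k\in G_k$ at which $h$ takes a median value over $G_k$. Define integers
$$x_j=h(j)-h(j_k)\quad(j\in G_k),\qquad y_k=h(j_{k+1})-h(j_k)-1\quad(k<K^0).$$
The pair $(x,y)$ determines $\mathcal H$. Let $r_k$ count the nonzero $x_j$ in $G_k$.

For a half-integer $b$, let $a_b$ count the $j\in G_k$ for which $b$ lies between $0$ and $x_j$. Then $a_b\le\min(r_k,p_k/2)$ and $\sum_ba_b=\sum_{G_k}|x_j|$. Since $u$ is constant on $G_k$ and $(v_j-v_{j'})^2\ge|x_j-x_{j'}|$ there,
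$$\sum_{G_k}w_j^2\ge\frac1{p_k}\sum_{j<j'\in G_k}|x_j-x_{j'}|=\frac1{p_k}\sum_ba_b(p_k-a_b)\ge E_k(x),\tag{9}$$
where $E_k(x)=\max(1-r_k/p_k,\frac12)\sum_{G_k}|x_j|$. Hence $\|x\|_1\le2D$. Also $|x_j|\le|w_j-w_{j_k}|$, and $w_{j_k}$ is a median of $w$ on $G_k$. So $\|x\|_1\le\|w\|_1\le\sqrt{pD}$.

If $y_k<0$, then $w_{j_k}-w_{j_{k+1}}\ge|y_k|$. Therefore $\sum_k(y_k)_-^2\le4D$. The grouping $\mathcal H$ has at most $K^0+\sum r_k$ groups, so $\sum_ky_k\le\|x\|_1$. Writing $\|y\|_1=\sum y_k+2\sum(y_k)_-$ gives
$$\|y\|_1\le10D,\qquad\|x\|_1+\|y\|_1\le\min(12D,6\sqrt{pD}).\tag{10}$$

*Part (iii).* For any $\lambda>0$, at most $e^{\lambda R}\coth^q(\lambda/2)$ points of $\mathbb Z^q$ have $\ell_1$ norm at most $R$. For $d\le p$, use $q\le2p$, $R=12d$, $e^{-\lambda}=d/(ep)$ and $\log\coth(\lambda/2)\le4e^{-\lambda}$. This gives the first bound.

For $d\ge p$, first choose the set $\{j_k\}$, in at most $2^p$ ways. There remain $p-1$ coordinates. Taking $R=6\sqrt{pd}$ and $\lambda=\sqrt{p/d}$, and using $\coth(\lambda/2)\le3/\lambda$, gives $N(d)\le(36e^{12}d/p)^{p/2}$.

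*Part (ii).* Call $k$ a *cut* if every label $h(j)$ on $G_1\cup\dots\cup G_k$ is below every label on the later groups. The cuts divide $\{1,\dots,K^0\}$ into intervals $I$. The grouping $\mathcal H$ is the concatenation of its restrictions to the sets $\bigcup_{k\in I}G_k$. Moreover, $D$ is at least the sum of the squared distances $D_I$ for these restricted problems. Consequently,
$$1+\sum_{\mathcal H\ne\mathcal G^0}e^{-tD(\mathcal H)}\le\prod_I(1+W_I).\tag{11}$$
Here the product is over all intervals, and $W_I$ sums $e^{-tD_I}$ over restrictions that have no cut and differ from the true restriction.

For such a restriction, $|I|-1\le4D_I$. Indeed, if $k$ is not a cut, there are $j$ in a group up to $k$ and $j'$ in a later group with $v_j\ge v_{j'}$. The midpoint between the $k$th and $(k+1)$th levels of $u$ therefore lies between $u_i$ and $v_i$ for some $i$. A segment of this form containing $a\ge1$ midpoints has $w_i^2\ge(a-\frac12)^2\ge a/4$. Summing over $i$ proves the claim.

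Set $s=t-18$ and $\theta_k=p_ke^{-s}+e^{-s/2}$. Take $C_0=606e^{18}$. Then $\sum_k\theta_k=\theta(s)\le e^{18}\theta(t)\le1/606$, so $s>2$. By (10), applied to the restricted problem,
$$tD_I\ge sD_I+\|y\|_1+2(|I|-1).$$
Also $\sum_ye^{-\|y\|_1}\le e^{|I|-1}$. Using (i) when $x=0$ and (9) otherwise,
$$W_I\le e^{-(|I|-1)}\Big\{e^{-s/2}+\prod_{k\in I}(1+T_k)-1\Big\},\qquad T_k=\sum_{0\ne x\in\mathbb Z^{G_k}}e^{-sE_k(x)}.$$

Put $a=p_k/r$. The vectors with $r$ nonzero entries contribute at most $\{4ea\,e^{-s\max(1-1/a,1/2)}\}^r$ to $T_k$. For $1\le a\le p_k$,
$$a\,e^{-s\max(1-1/a,1/2)}\le e\theta_k.$$
This is immediate for $a\le2$ and for $a\ge s$. Between these values, convexity gives $ae^{s/a}\le\max(2e^{s/2},es)=2e^{s/2}$.

Thus $T_k\le\sum_{r\ge1}(4e^2\theta_k)^r\le60\theta_k$, and $W_I\le121e^{-(|I|-1)}\sum_{k\in I}\theta_k$. Each $k$ lies in at most $i$ intervals of length $i$, so $\sum_IW_I\le303\theta(s)\le1/2$. By (11), the sum in (ii) is at most $606\theta(s)\le C_0\theta(t)$. ∎

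### Proof of Theorem 1

Let $a,b$ be the closest points for $\mathcal G^0,\mathcal H$, and put $\Delta=\|b-a\|$. Convexity gives $(X\beta^0-a)^T(b-a)\le0$. Failure to beat $\mathcal H$ therefore implies $\varepsilon^T(b-a)\ge\Delta^2/2$. For $\Delta>0$,
$$P(\mathcal G^0\text{ does not beat }\mathcal H\mid X)\le\Phi\{-\Delta/(2\sigma)\}.\tag{12}$$

Take $C\ge6C_0$. We may assume $\theta(t)\le1/C$, so that $t\ge1$. Since $\Delta^2\ge nc\gamma^2D(\mathcal H)$ and $D(\mathcal H)\ge1/2$, the right side of (12) is at most $t^{-1/2}e^{-tD(\mathcal H)}$. Lemma 1 bounds the total error by $C_0\theta(t)/\sqrt t$. Both upper bounds follow, using $\Phi(-x)\ge e^{-x^2/2}/(6x)$ for $x\ge1$.

For (3), consider two hypercubes with vertices in $\Theta(K,\gamma)$:

- Set $\beta_1=0$ and $\beta_j\in\{0,\gamma\}$ for $j>1$. There are $B=p-1$ orthogonal edge directions, with edge length $d=\gamma$.
- For $i\le B=\lfloor(K-1)/2\rfloor$, let $(\beta_{2i-1},\beta_{2i})$ be $(2i\gamma,2i\gamma)$ or $(2i\gamma-\gamma/2,2i\gamma+\gamma/2)$. Set the other coordinates to zero. Here $d=\gamma/\sqrt2$ and $B\ge K/4$.

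In each cube, distinct vertices have distinct partitions. Under the uniform prior, the problem splits into $B$ independent tests, each with error $q=\Phi\{-\sqrt{nc}\,d/(2\sigma)\}$. The Bayes error is $1-(1-q)^B\ge\frac12\min(1,Bq)$. The larger of the two bounds gives (3). ∎

### Proof of Theorem 2(a)

The class $\Theta(K,\gamma)$ grows as $\gamma$ decreases, so assume $\gamma=(1-\nu)\gamma_*$. By passing to subsequences, it suffices to treat two cases.

*Case $\gamma_*=\gamma_1$.* Use the first cube above if $p\ge K^2$, and the second otherwise. Then $B\to\infty$ and $nd^2=\{8(1-\nu)^2+o(1)\}\sigma^2\log B$. The Bayes rule selects the vertex of least residual norm.

Let $e_i$ be the unit edge directions at the true vertex. The vectors $g_i=Xe_i$ are independent $N(0,I_n)$ and independent of $\varepsilon$. Neighbor $i$ has a smaller residual if $2\varepsilon^Tg_i>d\|g_i\|^2$. Since $\log B=o(n)$,
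$$\max_i\|g_i\|^2=n\{1+o_P(1)\},\qquad\max_i\varepsilon^Tg_i=\sigma\sqrt{2n\log B}\,\{1+o_P(1)\}.$$
Thus the Bayes rule fails with high probability.

*Case $\gamma_*=\gamma_2$.* Here $p>n$ and $\rho V=(1-\nu)^2K^{2p/m}$. This tends to infinity because $\gamma_2\ge\gamma_1$. We use an information density argument in the manner of Verdú and Han (1994), with randomized group values.

Draw the labels $h(j)$ independently and uniformly from $\{1,\dots,K\}$. Independently, draw each $\alpha_k$ uniformly from the interval of length $\eta\gamma$ centered at $(1+\eta)\gamma\{k-(K+1)/2\}$. Then $\beta^0_j=\alpha_{h(j)}$ defines a vector in $\Theta(K,\gamma)$.

Let $Z$ be the matrix of group sums, and let RSS be the residual sum of squares of $Y$ on $Z$. Put $s=(1+3\eta)\gamma\sqrt V$. Since $V\ge p/4$, the law of large numbers gives $\|\beta^0\|\le\{1+2\eta+o_P(1)\}\gamma\sqrt V$. With high probability, all $K$ labels occur, $\det(Z^TZ)\ge1$, and $\|Y\|^2\le ns^2$. Also $\mathrm{RSS}/\sigma^2=n+o_P(n)$.

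Let $f_h$ be the density of $Y$ given $(X,h)$. Extending the integral over $\alpha$ to all of $\mathbb R^K$ gives
$$f_h(Y)\le(\eta\gamma)^{-K}\det(Z^TZ)^{-1/2}(2\pi\sigma^2)^{-m/2}e^{-\mathrm{RSS}/(2\sigma^2)}.$$
Let $f_0$ be the $N(0,s^2I_n)$ density. By (4), $\{\sqrt{2\pi}\,s/(\eta\gamma)\}^K=e^{o(n)}$. Hence, with high probability,
$$\frac{f_h(Y)}{f_0(Y)}\le(s/\sigma)^me^{o(n)}=\{(1+3\eta)(1-\nu)\}^mK^pe^{o(n)}\le K^pe^{-\nu n/2}.$$
Each labeling has prior mass $K^{-p}$, and at most $K!$ labelings induce any given partition. Integrating over the event just displayed shows that any estimator succeeds with probability at most $o(1)+K!\,e^{-\nu n/2}=o(1)$. ∎

### Proof of Theorem 2(b)

The next lemma is also used for part (c).

**Lemma 2.** *Assume (4), $\Sigma\succeq I$ and $\gamma\ge(1+\nu)\gamma_1$. There is a constant $A$, depending only on $\nu$, with the following property. Let $\mathcal B\subset\mathcal C_K\setminus\{\mathcal G^0\}$ be nonrandom, with $|\mathcal B|\le L^p$ and $\sqrt2\le L\le K$. When $p>n$, suppose that $p\rho\ge AL^{2p/m-2}$. Then, with high probability, $\mathcal G^0$ beats every admissible member of $\mathcal B$.*

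*Proof.* Let $T$ be a closed convex set at distance $d>0$ from the origin, contained in a subspace $S$ of dimension $r\le n$. There is a unit vector $e_0\in S$ with $e_0^Tv\ge d$ on $T$. Thus
$$\operatorname{dist}(0,XT)\ge d\operatorname{dist}\{Xe_0,X(S\cap e_0^\perp)\}.$$
The square of the last distance is a Gaussian regression residual sum of squares. It is distributed as $\chi^2_{n-r+1}$ times a conditional variance, which is at least one because $\Sigma\succeq I$. Therefore
$$E\exp\{-\operatorname{dist}^2(0,XT)/(8\sigma^2)\}\le\{1+d^2/(4\sigma^2)\}^{-(n-r+1)/2}.\tag{13}$$

Let $q(\mathcal H)$ be the probability that $\mathcal H$ is admissible, is not beaten by $\mathcal G^0$, and $\|\varepsilon\|\le2\sigma\sqrt n$. It suffices to show $\sum_{\mathcal B}q(\mathcal H)\to0$. With $D=D(\mathcal H)$,
$$q(\mathcal H)\le\min\left\{(1+\rho D/4)^{-(n-2K)/2},\ e^{2n}(1+\rho D/4)^{-m/2}\right\}.\tag{14}$$
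The first bound follows from (12) and (13) with $T=\Theta_\gamma(\mathcal H)-\Theta_\gamma(\mathcal G^0)$. For the second, take $T=\Theta_\gamma(\mathcal H)-\beta^0$, so that $r\le K+1$. The event implies $\operatorname{dist}(0,XT)\le4\sigma\sqrt n$, and Markov's inequality applies.

In this proof, put
$$t=\frac{(n-2K)\rho}{8},\quad\mu=\min(n-2K,p),\quad\delta=\frac p\mu,\quad a=2t\delta,\quad u=\frac Dp.$$
Eventually $t\ge(1+\nu)\ell$. The function $k\mapsto k\log(1+x/k)$ is increasing, so (14) gives
$$q(\mathcal H)\le e^{-\psi},\qquad\psi=\frac\mu2\log(1+2tD/\mu)=\frac\mu2\log(1+au).$$
We also have $\log(1+a)\ge\delta/3$ eventually. For $p\le n$, this holds because $\delta\to1$ and $a\to\infty$. For $p>n$, it follows from $a=p\rho/4\ge2^{p/m}$, provided $A\ge8$.

*Small distances.* Let $d_0=\nu\mu/(12\ell)$. For $D\le d_0$, replace $t$ by its lower bound and use $\log(1+x)\ge x/(1+x)$. This gives
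$$\psi\ge\frac{(1+\nu)\ell D}{1+\nu/3}\ge(1+\nu/2)\ell D.$$
By Lemma 1(ii), these groupings contribute at most $C_0(e^{-\nu\ell/4}+e^{-\nu\ell/2})=o(1)$.

*Intermediate distances.* For $D>d_0$, we have $\log(1+au)\ge\kappa:=\log(1+\nu/6)$. If also $u\le1$, then
$$\delta/3\le\log(1+a)\le\log(1+au)+\log(1/u)\le\kappa^{-1}\log(1+au)\log(e/u).$$
Lemma 1(iii) gives $\log N(D)\le90\kappa^{-1}u\log^2(e/u)\,\psi$. This is at most $\psi/2$ for $u\le u_0$, where $u_0\in(0,1)$ depends only on $\nu$. Let $N_{\mathcal B}(D)$ count the members of $\mathcal B$ included in $N(D)$. In this range,
$$q(\mathcal H)N_{\mathcal B}(D)\le e^{-\kappa\mu/4}.\tag{15}$$

*Large distances.* For $u>u_0$, Lemma 1(iii) gives $N(D)\le(C_1u)^{p/2}$ with $C_1=C_0/u_0$. For any $0<k\le p$,
$$N_{\mathcal B}(D)\le N(D)^{k/p}(L^p)^{1-k/p}\le(C_1uL^{2p/k-2})^{k/2}.$$
If $p\le n$, take $k=\mu$. Then $L^{2\delta-2}\le K^{4K/(n-2K)}\to1$, while $q(\mathcal H)\le(au)^{-\mu/2}$ and $a\to\infty$. So (15) holds eventually.

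If $p>n$, take $k=m$ and use the second bound in (14). Then $q(\mathcal H)N_{\mathcal B}(D)\le e^{2n}(4C_1/A)^{m/2}$. This gives (15) when $A=4e^{12}C_1$.

Finally, list the members of $\mathcal B$ with $D>d_0$ in increasing order of $D$. The $i$th has $N_{\mathcal B}(D)\ge i$. By (15), their total contribution is at most $e^{-\kappa\mu/4}(1+p\log L)$. This tends to zero because $\log p=o(\mu)$. ∎

The true grouping is admissible with high probability. Apply Lemma 2 with $\mathcal B=\mathcal C_K\setminus\{\mathcal G^0\}$ and $L=K$. Its condition holds when $12C_\nu^2\ge A$, which proves (b). ∎

### Proof of Theorem 2(c)

The true grouping is admissible with high probability. We show that it beats every surviving competitor, and then that it survives Step 2.

*The surviving competitors.* Let $\mathcal B$ consist of the competitors not overruled by $\mathcal G^0$. To count them, draw $h$ uniformly from $\{1,\dots,K\}^p$ and put $\varphi=h-\bar h\mathbf 1$. Then $\|\varphi\|/\sqrt V\to1$ in probability, and $E\|Q_{\mathcal G^0}\varphi\|^2\le KV/p=o(V)$.

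Both norms are convex 1-Lipschitz functions of $h$. By Talagrand's (1995) inequality, such a function of independent variables in intervals of length $K$ differs from its median by more than $s$ with probability at most $4e^{-s^2/(4K^2)}$. Take $s=\eta\sqrt V/2$ and note that $V\ge pK^2/16$. For large $p$,
$$|\mathcal B|\le8K^pe^{-\eta^2p/256}\le L^p,\qquad L=Ke^{-\eta^2/300}.$$
Since $p/m\to\infty$, eventually $p\rho\ge12K^{2p/m-2}\ge AL^{2p/m-2}$. By Lemma 2, $\mathcal G^0$ beats all admissible members of $\mathcal B$ with high probability.

*Survival of the true grouping.* Now write $\varphi=\varphi_{\mathcal G^0}$ and $R=\gamma\sqrt V$. By assumption,
$$(R/\sigma)^m\ge(1+\nu)^mK^p,\tag{16}$$
so $R/\sigma\to\infty$. We may assume $\|\varphi\|\ge(1-\eta)\sqrt V$, since otherwise nothing overrules $\mathcal G^0$. Put $e_0=\varphi/\|\varphi\|$. The event
$$\mathcal E=\{\|Xe_0\|\ge(1-\eta)\sqrt n,\ \|X\|_{\rm op}\le3\sqrt p\}$$
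has high probability.

Fix $\mathcal H$ overruling $\mathcal G^0$. Let $Q=Q_{\mathcal H}$ and $w\in\beta^0-S(\mathcal H)$. For all $j,j'$,
$$(\varphi_j-\varphi_{j'})(\beta^0_j-\beta^0_{j'})\ge\gamma(\varphi_j-\varphi_{j'})^2.$$
Sum over pairs within each $H_l$, with weight $1/|H_l|$. This yields
$$w^T(I-Q)\varphi=(\beta^0)^T(I-Q)\varphi\ge\gamma\|(I-Q)\varphi\|^2.$$
Hence, if $\|w\|\le2R$,
$$e_0^Tw\ge\frac{\gamma(\|\varphi\|^2-\eta^2V-2\eta V)}{\|\varphi\|}\ge(1-4\eta)R.\tag{17}$$

Let $r=(1+2\eta)\sigma\sqrt n$. A ball of radius $r$ in $\mathbb R^n$ has volume at most $(2\pi er^2/n)^{n/2}$. A spherical Gaussian density, whatever its variance, is at most $(2\pi ed^2/n)^{-n/2}$ at distance $d$ or more from its mean.

Given $Xe_0$, the vector $Xw+\varepsilon$ is spherical Gaussian with mean $(e_0^Tw)Xe_0$. Suppose $\|Xe_0\|\ge(1-\eta)\sqrt n$. By (17) and $R/\sigma\to\infty$, this mean is eventually at distance at least $d=(1-2\eta)(1-4\eta)R\sqrt n$ from the ball of radius $r$ about the origin. Thus, for $\|w\|\le2R$,
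$$P(\|Xw+\varepsilon\|\le r,\ \mathcal E)\le(r/d)^n\le e^{10\eta n}(\sigma/R)^n.$$
For $2^iR<\|w\|\le2^{i+1}R$ with $i\ge1$, the unconditional density is at most $(2\pi\|w\|^2)^{-n/2}$. The same probability bound then holds with an extra factor $2^{-(i-1)n}$.

Index the region $\|w\|\le2R$ by $i=0$. Within region $i$ of the affine space $\beta^0-S(\mathcal H)$, choose a net of mesh $\iota=\eta\sigma\sqrt{n/p}/3$. It can be chosen with at most $(2^{i+3}R/\iota)^K$ points. On $\mathcal E$, admissibility of $\mathcal H$ forces $\|Xw+\varepsilon\|\le r$ at some net point.

Sum over net points, regions, and at most $K^p$ groupings. By (4) and (16), the probability that $\mathcal E$ holds and an admissible grouping overrules $\mathcal G^0$ is at most
$$K^p(\sigma/R)^{n-K}e^{10\eta n+o(n)}\le(1+\nu)^{-m}e^{\nu n/2+o(n)}.$$
This tends to zero because $\log(1+\nu)>\nu/2$. ∎

### Proof of Theorem 3

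Condition (6) implies $p=O(n)$. Also $\bar\sigma\ge(1+\nu)\sigma$, so $\beta^0$ is feasible in Step 1 with high probability.

*The convex start.* We use a result of Chandrasekaran et al. (2012), in the form of Tropp (2015, Corollary 3.5). Let $\omega=E\sup g^Tv$, where $g\sim N(0,I_p)$ and $v$ ranges over unit descent directions of a convex penalty at $\beta^0$. Suppose there are $n_1$ standard Gaussian rows and the noise has norm at most $r$. With probability at least $1-e^{-s^2/2}$, minimizing the penalty subject to residual norm at most $r$ gives error at most $2r/(\sqrt{n_1-1}-\omega-s)_+$.

Order the indices by $\beta^0_j$, breaking ties by $g_j$, and put $y_j=2\operatorname{rank}(j)-p-1$. Then $y\in\partial J(\beta^0)$ and $\|y\|^2\le p^3/3$. Only pairs within a true group contribute to $Eg^Ty$, so
$$Eg^Ty=\frac2{\sqrt\pi}\sum_k\binom{|G_k|}2\ge\frac{p^2/K-p}{\sqrt\pi}.$$
Every descent direction has $y^Tv\le0$. Therefore
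$$\omega^2\le\min_{a\ge0}E\|g-ay\|^2\le p\Big(1-\frac3{\pi K^2}\Big)+1.$$
By (6), with $s=n^{1/4}$, we obtain $\|b_f-\beta^0\|=O_P(\bar\sigma)$.

*The correction.* Let $b$ be independent of fold $f$. Write $\beta^0-b=de_0$ with $\|e_0\|=1$ and $d\ge0$, and put $r=dX_fe_0+\varepsilon_f$. Given $b$, the matrix $(I-e_0e_0^T)X_f^T$ is independent of $r$. After adjoining an independent Gaussian coordinate along $e_0$, we can write
$$U_f(b)-\beta^0=\tau g+\chi e_0,\qquad \tau,\chi=O_P\{(d+\sigma)/\sqrt n\}.\tag{18}$$
Here $\tau=\|r\|/n_0$, the vector $g\sim N(0,I_p)$ is independent of $\tau$, and $\chi=(X_fe_0)^Tr/n_0-d-\tau e_0^Tg$.

*Smoothing.* Apply (18) to $z'$. Then $\tau$ and $\chi$ are $O_P(\bar\sigma/\sqrt n)=o_P(\gamma)$, so we may assume $|\chi|\le\gamma/16$. Call $j$ *good* if $\tau|g_j|\le\gamma/16$, and *bad* otherwise. Let $A_k$ be the set of good members of $G_k$. Let $B_k$ count the bad entries within $3\gamma/8$ of the $k$th true value.

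For $j\in A_k$, the averaging window contains all of $A_k$, no other good entry, and at most $B_k$ bad entries. Its error is therefore at most
$$\Big||A_k|^{-1}\sum_{i\in A_k}(z'_i-\beta^0_i)\Big|+\gamma\min(1,B_k/|A_k|).$$
For bad $j$, the error is at most $6\tau|g_j|$. Also $\gamma^2\sum_kB_k\le256\tau^2\sum_{\rm bad}g_j^2$. Omitting empty $A_k$, we get
$$\|\tilde b_f-\beta^0\|^2\le4\chi^2+4\tau^2\sum_k\frac{(\sum_{A_k}g_j)^2}{|A_k|}+548\tau^2\sum_{\rm bad}g_j^2.$$
Given $\tau$ and the set of good indices, the good $g_j$ are independent and symmetric, with variance at most one. The first sum thus has conditional mean at most $K=o(n)$. Given $\tau$, the last sum has mean $o_P(p)$, because $\gamma/\tau\to\infty$ in probability. Hence $\|\tilde b_f-\beta^0\|=o_P(\bar\sigma)$.

*The input to Algorithm 2.* Write $\xi=z-\beta^0=\zeta+\zeta'$, where $\zeta=\sum_fX_f^T\varepsilon_f/(Fn_0)$. Applying (18) without noise to each of the $F$ folds gives
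$$\|\zeta'\|_\infty=o_P(\bar\sigma\sqrt{\log p/n})=o_P(\gamma).$$
Given $\varepsilon$, the coordinates of $\zeta$ are independent $N(0,\tau_0^2)$. With high probability, $\gamma/\tau_0\ge(1+\nu/2)\sqrt{8\ell}$ and $\|\zeta'\|_\infty<\eta\gamma/2$.

We claim that, with high probability:

1. $\|\xi\|_\infty<(\frac12-2\eta)\gamma$.
2. In every true group of size at least $M$, at least three quarters of the members have $|\xi_j|\le\eta\gamma$.
3. $|\xi_j-\xi_{j'}|<\gamma/2$ whenever $j,j'$ lie in the same or adjacent true groups, both of size below $2M$.

Let $\lambda=(1-6\eta)^2(1+\nu/2)^2$, which exceeds one. Gaussian tail bounds for $\zeta$ bound the failure probability of the first claim by $2pe^{-\lambda\ell}+o(1)$. The third involves at most $8KM^2$ pairs, so its failure probability is at most $16KM^2e^{-\lambda\ell/2}+o(1)$. Both tend to zero.

For the second claim, $P(|\zeta_j|>\eta\gamma/2\mid\varepsilon)\le e^{-\eta^2\ell}$. A group of size $s\ge M$ has more than $s/4$ such coordinates with probability at most $2^se^{-s\eta^2\ell/4}$. This is eventually at most $e^{-\ell}$, and $Ke^{-\ell}\to0$.

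*Correctness of Algorithm 2.* By the first claim, an interval of length $2\eta\gamma$ meets only one true group. Suppose the selected interval contains at least $M$ entries. By maximality and the second claim, it contains at least three quarters of that group. It therefore contains an entry within $\eta\gamma$ of the true value, and its midpoint is within $2\eta\gamma$ of that value. By the first claim, Step 1 removes exactly this group.

When Step 1 stops, the second claim shows that all remaining groups have size below $2M$. By the first claim, sorting keeps each group together and in the correct order. By the first and third claims, gaps within groups are below $\gamma/2$ and gaps between groups exceed $\gamma/2$. Step 2 thus completes $\mathcal G^0$. ∎

### Proof of Corollary 1

On $\{\hat{\mathcal G}=\mathcal G^0\}$ the refit equals $\hat\beta^{(ols)}$. Given $X$, the loss $\|X(\hat\beta^{(ols)}-\beta^0)\|^2$ is distributed as $\sigma^2\chi^2_{K^0}$. ∎

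### Proof of Proposition 1

Let $k\to\infty$, and put $w=k^2$, $p=w^k$ and $n=p+1$. Index the predictors by $\{1,\dots,w\}^k$. Let $H$ be the incidence matrix of the $p/k$ axis-parallel lines. Choose $X$ with centered columns and
$$X^TX/n=H^TH/k+2^{-k}I.$$
Every column of $X$ has squared norm at most $2n$.

A nonempty set that meets no line in exactly one point has at least $2^k$ points. This follows by induction, since it has at least two nonempty slices in the last coordinate and each slice has the same property.

Let $v$ have at most nine distinct values, with $\|v\|_\infty=1$. One of the intervals $[(2w)^{-i-1},(2w)^{-i})$, $0\le i\le8$, contains no $|v_j|$. Put $\tau=(2w)^{-i}$ and $T=\{j:|v_j|\ge\tau\}$. If some line meets $T$ exactly once, the sum of $v$ along it has modulus at least $\tau/2$. Otherwise $|T|\ge2^k$. In both cases $\|Xv\|^2/n\ge\tau^2/(4k)$. Thus, for large $k$,
$$\min_{|\mathcal G|\le9}c_{\min}(\mathcal G)\ge\frac{(2w)^{-16}}{36k}\ge k^{-34}.$$

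Take $K^*=3$, $\sigma=1$, $\gamma=2^{k/4}/\sqrt n$, $\lambda_2=\gamma/3$ and $\lambda_1=k^{-34}\lambda_2/8$. Then (7) holds for every nonconstant $\beta^0\in\{0,\gamma\}^p$. The bound (8) is at most
$$\Phi(-2^{k/4}k^{-17}/4)+p\,\Phi\{-2^{k/4}k^{-34}/(24\sqrt2)\},$$
which tends to zero because $\log p=2k\log k$.

On binary vectors $b$, the product $Hb$ takes at most $(w+1)^{p/k}=e^{o(p)}$ values. Hence at least $2^{p/2}$ nonzero binary vectors with first coordinate zero share the same $Hb$. They induce distinct partitions. For any two of them, the Kullback–Leibler divergence between the models with coefficients $\gamma b$ and $\gamma b'$ is
$$\tfrac12n\gamma^22^{-k}\|b-b'\|^2\le2^{-k/2}p=o(p).$$
By Fano's inequality, the average error probability of every estimator over this family tends to one. ∎
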